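# Meta-analysis of median survival times with confidence interval midpoints: a sharp second-order lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately median survival times can be pooled when each study group supplies only a Kaplan-Meier median and a Brookmeyer-Crowley confidence interval. McGrath et al. weight the medians using standard errors derived from the interval widths, and compare the result with a benchmark that knows the true standard errors. We determine the local minimax (capped) mean squared error, including its term of relative order $n^{-1/2}$, where $n$ is the order of the group sizes. We assume a fixed number of studies, smooth event time distributions, bounded censoring hazards with some censoring before the median, and a between-study variance that is zero or known and of order $1/n$. To this order, the estimator of McGrath et al. is optimal among methods that use only the medians and the interval widths. It is improved by replacing each median with the midpoint of its interval, and no method based on the reported numbers improves further. The optimum is often better than the benchmark. With 95% intervals, a common median and equal standard errors, the benchmark can be beaten with 25 or fewer studies and cannot be matched with 26 or more. For differences and ratios of medians, it is beaten for every fixed number of studies, provided that the standard errors of the two arms of each study differ by a factor of at most 4.9.

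## 1 Introduction

Reports of time-to-event studies commonly summarize each group by three numbers: an estimated median survival time and two confidence limits. When survival curves are unavailable, a meta-analysis has to work from these numbers. McGrath et al. [1] proposed converting the width of each interval into a standard error and then weighting the medians by their inverse variances. They proved that this *Wald approximation* is consistent for Brookmeyer-Crowley intervals [2]. In their simulations with moderately large studies, it performed almost as well as a benchmark supplied with the true standard errors.

However, consistency does not say how much accuracy is lost, or whether another use of the three numbers would lose less. The question is one of second order. An interval from $n$ patients contains only about $\sqrt n$ events, so the relevant changes in mean squared error have relative size $n^{-1/2}$. They can exceed 10% with several hundred patients per group.

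Two effects of this size are known in simpler settings. Estimated weights inflate the variance of a weighted mean [3]. In uncensored samples, averaging order statistics on either side of the median reduces variance [4, 5]. Neither fact gives a limit on what an arbitrary function of the reports can achieve.

In this work, we find that limit, under the assumptions in Section 2. We first compute both effects for censored data and show that they add. We then prove a lower bound for all estimators based on the reports. It is attained by inverse-variance weighting of the interval midpoints, an estimator that ignores the reported medians. The results cover pooled medians, differences of medians and log ratios of medians. Proofs are in the Supplementary Material, which follows the references.

## 2 Methods

### 2.1 Standard meta-analytic methods

Consider a fixed collection of independent study groups, indexed by $g$, with sample sizes $n_g$. We work on an *analysis scale*, which is time for medians and their differences, and log time for ratios. The vector of true medians on this scale satisfies
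$$\theta=X\beta+b,\qquad b\sim\mathrm{Normal}(0,\Omega/n).$$
Here $X$ has full column rank and $\Omega$ is a known positive semidefinite matrix. The target is $\psi=c^\top\beta$, with $c\ne0$. The choice $\Omega=0$ gives a common effect model. Otherwise, the factor $1/n$ keeps heterogeneity comparable to sampling error.

For $N$ one-group studies, we take $\theta_i=\psi+b_i$. For $N$ two-group studies, we take $\theta_{i1}=\gamma_i+\psi+b_i$ and $\theta_{i2}=\gamma_i$, with unknown baselines $\gamma_i$. In both cases the $b_i$ are independent with variance $\tau^2$. Meta-regression is also included.

Let $\sigma_g$ be the asymptotic standard error of the Kaplan-Meier median in group $g$. Define
$$\Sigma=\mathrm{diag}(\sigma_g^2)+\Omega/n,\qquad w=\Sigma^{-1}X(X^\top\Sigma^{-1}X)^{-1}c,\qquad V=w^\top\Sigma w .$$
The benchmark is $\hat\psi_B=\sum_g w_g\hat\theta_g$, where $\hat\theta_g$ is the reported median. In the two designs above, it is the usual inverse-variance weighted average of the medians or of their differences.

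We will need the share $\pi_g$ of $V$ due to sampling error in group $g$, and the leverage $h_g\in[0,1]$ of that group:
$$\pi_g=\frac{w_g^2\sigma_g^2}{V},\qquad h_g=1-\sigma_g^2P_{gg},\qquad P=\Sigma^{-1}-\Sigma^{-1}X(X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1}.$$

We measure accuracy by $R(\tilde\psi)=E\min\{(\tilde\psi-\psi)^2,1\}$. The cap is needed because a confidence limit may not be reached. Estimators that are undefined in that case are set to zero.

### 2.2 Midpoint approach

#### 2.2.1 Study level

We drop the subscript $g$ here, and write $\bar s=\log2$. Given $\theta$, the event and censoring times of the patients are i.i.d. copies of $\theta+Q(E)$ and $\theta+Q(E^c)$. The variable $E$ is standard exponential, $E^c$ is independent of $E$, and both are independent of $b$. The function $Q$ is continuous and strictly increasing, with $Q(\bar s)=0$. Thus $\theta+Q$ is the inverse of the cumulative hazard.

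We assume the following for some constant $\Gamma\ge2$.

- **(A1)** On $|s-\bar s|\le1/\Gamma$, the first three derivatives of $Q$ exist and are bounded by $\Gamma$, and $Q'\ge1/\Gamma$.
- **(A2)** On $[0,\bar s+1/\Gamma]$, $E^c$ has a hazard $\kappa\le\Gamma$, and $\int_0^{\bar s}\kappa\ge1/\Gamma$.
- **(A3)** Every group satisfies $1/\Gamma\le n_g/n\le\Gamma$.

Let $\hat\Lambda=-\log\hat S$, where $\hat S$ is the Kaplan-Meier estimator. Let $\hat v=n\sum 1/\{Y(Y-1)\}$ be the scaled Greenwood sum over past events, where $Y$ is the number at risk. Write $z=z_{1-\alpha/2}$. The lower limit $L$, the median $\hat\theta$ and the upper limit $U$ are the first event times at which
$$\chi(\hat\Lambda)\ge jz\sqrt{\hat v/n},\qquad\text{for } j=-1,\,0,\,1\text{ respectively.}$$
The untransformed, log and log-minus-log Brookmeyer-Crowley intervals correspond to $\chi(a)=e^{a-\bar s}-1$, $a-\bar s$ and $a\log(a/\bar s)$. Each group may use any of the three.

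Put $y(s)=\Pr\{\min(E,E^c)\ge s\}$, $v(s)=\int_0^s1/y$, $\bar y=y(\bar s)$ and $\omega=\sqrt{v(\bar s)}$. The asymptotic standard error is $\sigma=\omega Q'(\bar s)/\sqrt n$, and its Wald approximation is $\hat\sigma=(U-L)/(2z)$. Our results are expressed through
$$K=2z\omega\bar y\sqrt n ,$$
which is, to first order, the number of events inside the interval. Define
$$t_0=\frac{\hat\theta-\theta}{\sigma},\qquad t_*=\frac{(L+U)/2-\theta}{\sigma},\qquad \rho=\frac{\hat\sigma}{\sigma}-1 .$$

An event is *negligible* if its probability is smaller than every power of $1/n$. We write $\tilde O(a_n)$ for a quantity that is at most $a_n\log^Cn$ in absolute value, for some constant $C$, outside a negligible event. Such bounds are uniform over models satisfying (A1)–(A3).

**Proposition 1.** *Assume (A1) and (A2). After $t_0$, $t_*$ and $\rho$ are set to zero on a negligible event,*
$$Et_0^2=1+\tilde O(n^{-3/4}),\qquad Et_*^2=1-\frac{z^2}{K}+\tilde O(n^{-3/4}),\qquad E\rho^2=\frac1K+\tilde O(n^{-3/4}).$$
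*For $t=t_0$ and for $t=t_*$, the moments $Et$, $E(t\rho)$ and $E(t\rho^2)$ are $\tilde O(n^{-1/2})$. The quantities $E\rho$, $\mathrm{Cov}(t^2,\rho)$ and $\mathrm{Cov}(t^2,\rho^2)$ are $\tilde O(n^{-3/4})$.*

The proof is in Section S2. It treats the three reported numbers as stopping times of the Nelson-Aalen martingale.

#### 2.2.2 Meta-analytic level

Let $\hat w$ be the weights obtained by substituting $\hat\sigma_g$ for $\sigma_g$. The Wald approximation-based estimator of [1] and the midpoint estimator are
$$\hat\psi_W=\sum_g\hat w_g\hat\theta_g,\qquad \hat\psi_M=\sum_g\hat w_g\frac{L_g+U_g}{2}.$$

**Proposition 2.** *Under (A1)–(A3), up to errors $\tilde O(n^{-3/4})$,*
$$\frac{R(\hat\psi_B)}V=1,\qquad\frac{R(\hat\psi_W)}V=1+\Delta_W,\qquad\frac{R(\hat\psi_M)}V=1+\Delta_M,$$
*where*
$$\Delta_W=\sum_g\pi_g\frac{4(1-h_g)}{K_g},\qquad \Delta_M=\sum_g\pi_g\frac{4(1-h_g)-z^2}{K_g}.$$

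The proof is in Section S3.

*Remark 1.* Proposition 2 is unchanged if the standard errors in the weights are multiplied by $1+\tilde O(n^{-3/4})$. By Proposition 1, the benchmark may therefore use the finite-sample standard deviations of $\sigma_g t_{0}$. The delta method standard error used in [1] for log medians is also covered. Its ratio to $\hat\sigma$ is $(e^{U-\hat\theta}-e^{L-\hat\theta})/(U-L)$, which is $1+\tilde O(n^{-3/4})$ by (S4) below.

### 2.3 Lower bound

Fix a baseline model $(\beta^0,Q_g^0,\kappa_g^0)$ satisfying (A1)–(A3), and let $0<\delta\le1/(2\Gamma^2)$. The neighborhood $\mathcal U_\delta$ consists of the models in which:

- $\|\beta-\beta^0\|\le\delta$;
- $Q_g=e^{u_g}Q_g^0$ with $|u_g|\le\delta$;
- $\kappa_g$ is either $\kappa_g^0$, or $\kappa^0_g$ set to zero on $|s-\bar s|\le\delta$.

These models satisfy (A1)–(A3) with $2\Gamma$ in place of $\Gamma$. Estimators may depend on the baseline model, on $\delta$ and on the sample sizes.

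**Proposition 3.** *There is a constant $C$, depending on the baseline model and $\delta$, such that the following hold for all large $n$.*

*(a) Every estimator $\tilde\psi$ that is a function of the reports $(L_g,\hat\theta_g,U_g)$ satisfies*
$$\sup_{\mathcal U_\delta}\frac{R(\tilde\psi)-R(\hat\psi_M)}{V}\ge-\frac{\log^Cn}{n}.$$
*Consequently, $\inf_{\tilde\psi}\sup_{\mathcal U_\delta}\{R(\tilde\psi)/V-1-\Delta_M\}=\tilde O(n^{-3/4})$.*

*(b) For estimators that are functions of the pairs $(\hat\theta_g,\hat\sigma_g)$, the same statements hold with $\hat\psi_W$ and $\Delta_W$ in place of $\hat\psi_M$ and $\Delta_M$.*

The proof is in Section S4. Its main step approximates the joint density of the three reported numbers. The distances from the median to the two limits both carry information about the error of the midpoint. To the required order, however, they do so only through a common factor, which cannot be separated from the unknown time scale.

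**Corollary 1.** *Assume (A1)–(A3), let the intervals have level 95%, and let $n$ be large.*

1. *In every design, $\Delta_M\le0.04\,\Delta_W$.*
2. *Consider $N$ one-group studies with a common median and equal standard errors. If $N\le25$, then $R(\hat\psi_M)<R(\hat\psi_B)$. If $N\ge26$ and $\delta$ is small enough, every estimator based on the reports has larger risk than $\hat\psi_B$ somewhere in $\mathcal U_\delta$.*
3. *Consider two-group studies in which the two standard errors within each study differ by a factor of at most $4.9$. Then $R(\hat\psi_M)<R(\hat\psi_B)$ for every fixed $N$, with or without heterogeneity.*

The proof is in Section S5.

*Remark 2.* If the analysis scale is time itself, a shift may make early times negative. This is immaterial: outside a negligible event, the reports depend only on the values of $Q$ near $\bar s$.

## 3 Numerical illustration

Suppose that there are $N$ studies with $k\in\{1,2\}$ groups each, and that all groups have the same $\sigma$ and $K$. With $I^2=\tau^2/(\tau^2+k\sigma^2)$, Proposition 2 gives
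$$\Delta_W=\frac{4(1-I^2)^2(1-1/N)}{kK},\qquad\Delta_M=\Delta_W-\frac{(1-I^2)z^2}{K}.$$

One simulation setting in [1] has exponential event and censoring times with means 40 and 60. For 95% intervals, this gives $K\approx1.41\sqrt n$. Table 1 evaluates the formulas for 20 studies with 500 patients per group.

**Table 1.** Second-order risk relative to the benchmark. The entries are formula values, not simulation results.

| Design | $I^2$ | Wald approximation | Midpoint (optimal) |
|---|---|---|---|
| One group | 0% | 1.120 | 0.999 |
| One group | 50% | 1.030 | 0.969 |
| Two groups | 0% | 1.060 | 0.938 |
| Two groups | 50% | 1.015 | 0.954 |

The common effect simulations in [1] mix sample sizes and interval types, so they allow only a rough comparison. Their rounded standard errors correspond to variance ratios of about 1.09 for the pooled median and 1.03 for the pooled difference.

The size of the omitted terms can be seen in uncensored exponential samples, which lie outside (A2) but allow exact calculation. Take the order statistics of ranks $n/2\pm\sqrt n$, corresponding to $z=2$. For $n=100$, $400$ and $1600$, the variance of their midpoint is $0.875$, $0.919$ and $0.955$ times that of the order statistic of rank $n/2$. The formula $1-z^2/K$ gives $0.80$, $0.90$ and $0.95$. Here the expansion overstates the gain at moderate sample sizes.

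## 4 Discussion

We have determined, to second order and in a local minimax sense, how much the approach of McGrath et al. can be improved. Once a report has been reduced to a median and a standard error, nothing can be gained. The full report allows a relative gain of $z^2\sum_g\pi_g/K_g$, and no more.

### 4.1 Related methods

For normal data with variance estimates on $\nu_g$ degrees of freedom, Meier [3] found the inflation $2\sum_g h_g(1-h_g)/\nu_g$ for a common mean. Kackar and Harville [6] treated mixed linear models. Our $\Delta_W$ is their type of correction with $\nu_g=K_g/2$. The accuracy of standard errors based on spacings in uncensored samples was studied by Bloch and Gastwirth [7].

The advantage of averaging order statistics is due to Hodges and Lehmann [4] and Reiss [5]. Xiang [8] studied the gain from smoothing Kaplan-Meier quantiles, which needs the survival curve. Ozturk and Balakrishnan [9] pooled order statistic intervals from uncensored studies, so forming a pooled estimate from confidence limits is not itself new. Our contributions are the joint expansion under censoring and the matching lower bound. The use of smooth priors for second-order minimax bounds goes back to Levit [10].

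More recently, Guerre and Wang [11] analyzed the bias caused by estimated weights when the number of estimators grows. Okuda et al. [12] weighted differences of medians by sample size. Estimators of either kind are subject to Proposition 3 when they are computed from the reports considered here.

### 4.2 Limitations and future work

The number of studies is fixed, and the remainders depend on it. They include a squared bias that may matter when many small one-group studies are pooled. Near the threshold of 25 studies, $\Delta_M$ is very small. The threshold is therefore an asymptotic statement and should not be used as a finite-sample rule.

We assumed that the between-study variance is known, and we considered point estimation only. Bootstrap intervals are not covered. Assumption (A1) excludes event times concentrated at scheduled visits. Finally, a minimax bound does not prevent an estimator from doing better at particular models, for example by guessing the weights correctly.

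### 4.3 Conclusions and recommendations

For large studies with smooth survival distributions, our results favor pooling the interval midpoints with the Wald approximation-based weights. For ratios of medians, this means using the geometric mean of the two limits. The change requires no additional data extraction. We have not evaluated it by simulation, which would be advisable before applying it to small studies.

# Supplementary Material

## S1 Kaplan-Meier estimation near the median

### S1.1 Setup and notation

Consider one group. The crossing rules depend only on the order of the observations, so we work on the scale of $E$. Let $Y(s)$ be the number at risk and $D(s)$ the number of events by time $s$. Put
$$\epsilon=n^{-1/2},\qquad \eta=\frac1{\omega\bar y},\qquad s^+=\bar s+\frac1\Gamma,\qquad \mathcal W=\{s:|s-\bar s|\le\epsilon\log^2n\}.$$
Note that $\epsilon\eta=2z/K$.

Let $B_j=\chi(\hat\Lambda)-jz\epsilon\sqrt{\hat v}$, and let $s_j$ be the first event time with $B_j\ge0$, capped at $s^+$. Then $s_{-1}\le s_0\le s_1$ are stopping times. The scaled overshoot is $o_j=n\bar yB_j(s_j)$. Define the martingale
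$$M(s)=\frac1{\epsilon\omega}\int_0^s\frac{1\{Y>0\}}{Y}(dD-Y\,ds),\qquad\langle M\rangle(s)=\frac1{\omega^2}\int_0^s\frac{n\,1\{Y>0\}}{Y}\,ds .$$

Both $M$ and $\langle M\rangle$ are bounded by a power of $n$ on $[0,s^+]$. Other variables are set to zero on negligible events when needed to give them this property. By Markov's inequality, $\tilde O$ bounds then pass to expectations and conditional expectations.

A *linear statistic* is $\epsilon$ times a sum, over patients, of a bounded, centered, nonrandom function of the patient's data. It is $\tilde O(1)$, and a product of three linear statistics has mean $O(\epsilon)$.

### S1.2 Expansions

**Lemma 1.**

*(a) Uniformly on $[0,s^+]$, $Y=ny\{1+\tilde O(\epsilon)\}$, $M=\tilde O(1)$, and*
$$\hat\Lambda(s)=s+\epsilon\omega M(s)+\epsilon^2v(s)/2+\tilde O(\epsilon^3).$$

*(b) For fixed $s$, each of $M(s)$, $\{\hat v(s)-v(s)\}/\epsilon$ and $\{\langle M\rangle(s)-v(s)/\omega^2\}/\epsilon$ is a linear statistic of the data up to time $s$, plus $\tilde O(\epsilon)$.*

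*(c) Uniformly on $\mathcal W$, $M(s)-M(\bar s)=\tilde O(\epsilon^{1/2})$ and $\hat v(s)-\hat v(\bar s)=(s-\bar s)/\bar y+\tilde O(\epsilon^{3/2})$.*

*(d) Outside a negligible event, $s_j-\bar s=O(\epsilon\log n)$, and each event in $\mathcal W$ increases $n\bar yB_j$ by $1+\tilde O(\epsilon)$. In particular, $0\le o_j\le2$.*

*Proof.* The bound on $Y$ follows from the Dvoretzky-Kiefer-Wolfowitz inequality. We also use Bernstein's inequality for martingales [13]: if the jumps are at most $a$ and the predictable variation is at most $\nu$, the supremum of the absolute value exceeds $x$ with probability at most $2\exp\{-x^2/(2\nu+2ax)\}$. For predictable $H$ with $|H|\le h$, it gives
$$\int H\,(dD-Y\,ds)=\begin{cases}O(h\sqrt n\log n)&\text{uniformly over subintervals of }[0,s^+],\\ \tilde O(hn^{1/4})&\text{uniformly over subintervals of }\mathcal W,\end{cases}\tag{S1}$$
outside a negligible event. We apply (S1) after stopping when the bound on $Y$ first fails.

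Part (a) follows from $\log\{Y/(Y-1)\}=Y^{-1}+Y^{-2}/2+O(Y^{-3})$. For (b) and (c), write
$$\hat v(s)=\int_0^s\frac nY\,ds+\int_0^s\frac n{Y^2}(dD-Y\,ds)+\tilde O(\epsilon^2),\qquad \frac nY=\frac1y-\frac{Y/n-y}{y^2}+\tilde O(\epsilon^2).$$
For (b), (S1) allows us to replace $Y$ by $ny$ in the integrands of the martingale integrals. For (c), use the second case of (S1) and the fact that $y$ is Lipschitz.

For (d), we have $\hat\Lambda(s)=s+O(\epsilon\log n)$ and $\epsilon\sqrt{\hat v}\le C\min(\epsilon,\hat\Lambda)$. All three choices of $\chi$ satisfy $\chi(\bar s)=0$ and $\chi'(\bar s)=1$. They are negative and bounded away from zero on compact subsets of $(0,\bar s)$, and $\chi(a)/a\to-\infty$ as $a\downarrow0$. Hence the first crossing occurs within $O(\epsilon\log n)$ of $\bar s$. At an event in $\mathcal W$, $\chi(\hat\Lambda)$ increases by $\{1+\tilde O(\epsilon)\}/(n\bar y)$, while $\epsilon\sqrt{\hat v}$ increases by $O(\epsilon^3)$. ∎

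### S1.3 Overshoots

The overshoots contribute terms of the order that we are computing, so they must be shown to average out.

**Lemma 2.** *Let $J=\lceil\log^2n\rceil$, and let $\mathcal G$ be generated by the data of all patients except the first $J$. Then $E(o_j\mid\mathcal G)=1/2+\tilde O(\epsilon)$.*

*Proof.* A superscript $\circ$ denotes a quantity computed without the first $J$ patients. Let $T_k$ and $I_k$ be the observed time and event indicator of patient $k$. The probability that one of $T_1,\dots,T_J$ lies in $\mathcal W$ is $\tilde O(\epsilon)$, and this event is independent of $\mathcal G$. We exclude it.

With $a(Y)=\log\{Y/(Y-1)\}$,
$$\hat\Lambda-\hat\Lambda^\circ=\int a(Y)\,d(D-D^\circ)+\int\{a(Y)-a(Y^\circ)\}\,dD^\circ .$$
Here $a(Y)=\{1+\tilde O(\epsilon)\}/(ny)$ and $a(Y)-a(Y^\circ)=-(Y-Y^\circ)\{1+\tilde O(\epsilon)\}/(ny)^2$. The Greenwood standard errors $\epsilon\sqrt{\hat v}$ of the two samples differ by $\tilde O(\epsilon^3)$. By (S1), uniformly on $\mathcal W$,
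$$n\bar y(B_j-B_j^\circ)=\Phi+\tilde O(\epsilon),\qquad\Phi=\sum_{k\le J}\bar y\left\{\frac{I_k1\{T_k\le\bar s\}}{y(T_k)}-v(\min(T_k,\bar s))\right\}.$$

We have $\Phi=O(J)$. By Lemma 1(d), at the $i$th event after $s_j^\circ$, the process $n\bar yB_j^\circ$ equals $o_j^\circ+i+\tilde O(\epsilon)$, for positive or negative $i=O(J)$. Therefore $o_j$ equals the fractional part of $o_j^\circ+\Phi$, up to $\tilde O(\epsilon)$, unless $o_j^\circ+\Phi$ is within $\tilde O(\epsilon)$ of an integer.

The terms of $\Phi$ are i.i.d. and independent of $\mathcal G$. A patient censored before $\bar s$ contributes $-\bar yv(T_k)$. By (A2), the law of each term modulo 1 therefore has a component with mass bounded below and density bounded above.

A probability density $f\le C$ on the circle has nonconstant Fourier coefficients of modulus at most some $\lambda(C)<1$. Parseval's identity gives $\|f^{*k}-1\|_2^2\le C\lambda^{2k-2}$. The number of terms drawn from this component is binomial, so $\Phi$ modulo 1 is within $O(e^{-cJ})$ of uniform in total variation, for some $c>0$.

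Given $\mathcal G$, the fractional part of $o_j^\circ+\Phi$ is thus uniform up to a negligible error. The excluded events have conditional probability $\tilde O(\epsilon)$, and the result follows. ∎

Deleting $J$ terms changes a linear statistic by $\tilde O(\epsilon)$. Hence, for every fixed polynomial $F$ in linear statistics,
$$E\{F\,(o_j-1/2)\}=\tilde O(\epsilon).\tag{S2}$$

## S2 Proof of Proposition 1

### S2.1 Preliminaries

Define
$$M_j=M(s_j),\qquad x_j=\frac{s_j-\bar s}{\epsilon\omega},\qquad d_j=\frac{\hat\Lambda(s_j)-\bar s}{\epsilon\omega},\qquad t_j=\frac{Q(s_j)}\sigma .$$
Let $Z$ be the linear statistic that approximates $-M(\bar s)$. By Lemma 1, $M_j=-Z+\tilde O(\epsilon^{1/2})$ and $d_j=x_j+M_j+\epsilon\omega/2+\tilde O(\epsilon^2)$. Expanding $\chi$ in the definition of $o_j$ gives
$$d_j=jz\frac{\sqrt{\hat v(s_j)}}\omega-\epsilon\,\frac{\chi''(\bar s)\,\omega j^2z^2}2+\epsilon\eta o_j+\tilde O(\epsilon^2).\tag{S3}$$
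In particular, $x_j=Z+jz+\tilde O(\epsilon^{1/2})$.

By Lemma 1(b) and (c), $\sqrt{\hat v(s_j)}/\omega=1+\epsilon(W_0+\eta x_j/2)+\tilde O(\epsilon^{3/2})$ for a linear statistic $W_0$. By (A1), $t_j=x_j+\epsilon\mu x_j^2+\tilde O(\epsilon^2)$, where $\mu=\omega Q''(\bar s)/\{2Q'(\bar s)\}$. Combining these expansions,
$$t_j=-M_j+jz+\epsilon\{C_{|j|}+jzW+\mu Z^2+\eta o_j\}+\tilde O(\epsilon^{3/2}).\tag{S4}$$
Here $C_0$ and $C_1$ are bounded constants, and $W=W_0+(\eta/2+2\mu)Z$ is a linear statistic.

Put $\xi=M_1-M_{-1}=\tilde O(\epsilon^{1/2})$. Put $\xi'=M_0-M_{-1}$ when $t=t_0$, and $\xi'=\xi/2$ when $t=t_*$. In both cases, for a bounded constant $C'$ and an average $\bar o$ of overshoots,
$$t=-M_{-1}-\xi'+\epsilon\{C'+\mu Z^2+\eta\bar o\}+\tilde O(\epsilon^{3/2}),\tag{S5}$$
$$\rho=-\frac\xi{2z}+\epsilon\left\{W+\frac{\eta(o_1-o_{-1})}{2z}\right\}+\tilde O(\epsilon^{3/2}).\tag{S6}$$

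### S2.2 Proof

We have $\langle M\rangle(s_j)=\langle M\rangle(\bar s)+\epsilon\eta(Z+jz)+\tilde O(\epsilon^{3/2})$ and $E\langle M\rangle(\bar s)=1+\tilde O(\epsilon^2)$. Let $\mathcal F$ be the history at time $s_{-1}$. Optional stopping gives $EM_j=0$ and $E(\xi\mid\mathcal F)=0$. It also gives, up to errors $\tilde O(\epsilon^{3/2})$,
$$EM_j^2=1+jz\epsilon\eta,\qquad E(\xi^2\mid\mathcal F)=2z\epsilon\eta,\qquad E(\xi\xi'\mid\mathcal F)=z\epsilon\eta.\tag{S7}$$

In $Et^2$, the cross term arising from (S5) is $2\epsilon E\{Z(C'+\mu Z^2+\eta\bar o)\}+\tilde O(\epsilon^{3/2})$. This is $\tilde O(\epsilon^{3/2})$ by (S2). Therefore $Et_0^2=1+\tilde O(\epsilon^{3/2})$. Since $E(M_{-1}M_1)=EM_{-1}^2$,
$$Et_*^2=\frac{3EM_{-1}^2+EM_1^2}4+\tilde O(\epsilon^{3/2})=1-\frac{z\epsilon\eta}2+\tilde O(\epsilon^{3/2}),$$
and $z\epsilon\eta/2=z^2/K$.

Next, $\rho^2=\xi^2/(4z^2)+\tilde O(\epsilon^{3/2})$ and $t^2=M_{-1}^2+\tilde O(\epsilon^{1/2})$. Conditioning on $\mathcal F$ and using (S7) gives the claims about $E\rho^2$ and $\mathrm{Cov}(t^2,\rho^2)$.

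The bounds on $Et$, $E(t\rho)$, $E(t\rho^2)$ and $E\rho$ follow from (S2), (S5), (S6) and $E(M_{-1}\xi)=0$. Finally,
$$E(t^2\xi)=E(M_{-1}^2\xi)+2E(M_{-1}\xi'\xi)+\tilde O(\epsilon^{3/2})=2z\epsilon\eta\,EM_{-1}+\tilde O(\epsilon^{3/2})=\tilde O(\epsilon^{3/2}).$$
The other terms of $E(t^2\rho)$ are $\epsilon E(Z^2W)$ and a multiple of $\epsilon E\{Z^2(o_1-o_{-1})\}$, up to $\tilde O(\epsilon^{3/2})$. Both are $\tilde O(\epsilon^2)$. This proves the claim about $\mathrm{Cov}(t^2,\rho)$. ∎

## S3 Proof of Proposition 2

Write $t_g$ for $t_0$ or $t_*$ in group $g$, according to the estimator. Since $X^\top\hat w=c$, the estimation error is $\sum_g\hat w_g(b_g+\sigma_gt_g)$. It is $\tilde O(\epsilon)$, so the cap in $R$ has a negligible effect. The pairs $(t_g,\rho_g)$ are independent of each other and of $b$. By (A1)–(A3), $nV$ is bounded above and below.

Expand $\hat w_g\hat w_{g'}$ to second order in the $\rho$'s. The remainder is $\tilde O(\epsilon^{3/2})$.

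- For $g\ne g'$, each term of $E(\hat w_g\hat w_{g'}t_gt_{g'})$ contains two factors of the form $Et$, $E(t\rho)$ or $E(t\rho^2)$. Each term is therefore $\tilde O(\epsilon^2)$.
- For $g=g'$, the covariance bounds in Proposition 1 give $E(\hat w_g^2t_g^2)=E\hat w_g^2\,Et_g^2+\tilde O(\epsilon^{3/2})$.

It follows that
$$R=E(\hat w^\top\Sigma\hat w)+\sum_gw_g^2\sigma_g^2(Et_g^2-1)+V\,\tilde O(\epsilon^{3/2}).\tag{S8}$$

The vector $\Sigma w$ lies in the column space of $X$, and $X^\top(\hat w-w)=0$. Hence
$$\hat w^\top\Sigma\hat w=V+(\hat w-w)^\top\Sigma(\hat w-w).$$
Differentiating the weights gives $\hat w-w=-P\,\mathrm{diag}(2\sigma_g^2\rho_g)\,w+\tilde O(\epsilon)$. Using $P\Sigma P=P$ and Proposition 1,
$$E(\hat w^\top\Sigma\hat w)=V+\sum_g\frac{4w_g^2\sigma_g^4P_{gg}}{K_g}+V\,\tilde O(\epsilon^{3/2})=V\{1+\Delta_W+\tilde O(\epsilon^{3/2})\}.$$
Substituting $Et_0^2$ or $Et_*^2$ in (S8) gives the results for $\hat\psi_W$ and $\hat\psi_M$. Taking $\hat w=w$ gives the result for $\hat\psi_B$. ∎

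## S4 Proof of Proposition 3

### S4.1 Preliminaries

Constants in this section may depend on $\delta$. We use the Hellinger distance $\|\sqrt f-\sqrt{f'}\|_2$ between laws with densities $f$ and $f'$. It does not increase under measurable maps, and its square is subadditive over independent components. It is $\tilde O(\epsilon)$ if $f=f'\{1+\tilde O(\epsilon)\}$ apart from terms of negligible total mass.

**Lemma 3.** *Let two laws for a pair $(F,\mathcal D)$, with $|F|\le1$, be at Hellinger distance $H$. Then the values of $\|E(F\mid\mathcal D)\|_{L^2}$ under the two laws differ by at most $3H$.*

*Proof.* Disintegrate a common dominating measure given $\mathcal D=d$. Let $f_d$ be the restriction of the square root of a density to that fiber. The quantity of interest is the $L^2$ norm, in $d$, of $\langle Ff_d,f_d\rangle/\|f_d\|$. The map $f\mapsto\langle Ff,f\rangle/\|f\|$ has gradient of norm at most 3, so it is 3-Lipschitz. Minkowski's inequality completes the proof. ∎

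By truncation, Lemma 3 also applies to $F=\tilde O(1)$, with $\tilde O(H)$ plus a negligible term in place of $3H$.

We also use Zaitsev's theorem [14], combined with Strassen's theorem [15]. Let $S$ be a sum of independent centered random vectors in $\mathbb R^2$, each of norm at most $a$. For every $x>0$, $S$ can be coupled with a centered Gaussian vector $S'$ with the same covariance so that $\Pr(\|S-S'\|>x)\le Ce^{-x/(Ca)}$, where $C$ is absolute. Thus a pair of linear statistics is Gaussian up to $\tilde O(\epsilon)$.

### S4.2 The distribution of a report

Let $q_\pm=\log\{\pm(t_{\pm1}-t_0)/z\}$. Let $t\sim\mathrm{Normal}(0,1)$, and let $G_-$ and $G_+$ be gamma variables with shape $k_0=K/2$ and mean 1, all three independent. Put $\bar G=(G_-+G_+)/2$.

**Lemma 4.** *Suppose that $\kappa=0$ on $|s-\bar s|\le\delta$. There are bounded constants $a_0,a_-,a_+,\bar a$ such that, within Hellinger distance $\tilde O(\epsilon)$:*

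*(a) $(t_*,q_-,q_+)$ is distributed as $\big(t,\ \epsilon(a_0t+a_-)+\log G_-,\ \epsilon(a_0t+a_+)+\log G_+\big)$;*

*(b) $(t_0,\log(1+\rho))$ is distributed as $\big(t,\ \epsilon(a_0t+\bar a)+\log\bar G\big)$.*

*Proof.* Let $\underline s=\bar s-\delta$, let $\mathcal H$ be the history up to $\underline s$, and let $r=Y(\underline s)$. We remove all censoring after $\underline s$, which changes the report only on a negligible event. We first take $Q$ linear near $\bar s$, so that $t_j=x_j$.

*Step 1: the ranks of the three reported events.* When $k$ patients remain at risk after $\underline s$,
$$\hat\Lambda=\hat\Lambda(\underline s)+\log(r/k),\qquad\hat v=\hat v(\underline s)+n/k-n/r .$$
Hence $d_j$, $o_j$ and the number $r_j$ remaining just after $s_j$ are determined by $\mathcal H$.

We have $n/r_j=(n/r)\exp\{\hat\Lambda(s_j)-\hat\Lambda(\underline s)\}$ and $d_j=jz+\tilde O(\epsilon)$. Lemma 1 then gives
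$$\sqrt{\hat v(s_j)}/\omega=1+\epsilon(W_1+jz\eta/2)+\tilde O(\epsilon^2),$$
where $W_1$ is a linear statistic determined by $\mathcal H$. By (S3), $\pm(d_{\pm1}-d_0)=ze^{\nu_\pm}$, where
$$\nu_\pm=\epsilon\{W_1+a_\pm\pm\eta(o_{\pm1}-o_0)/z\}+\tilde O(\epsilon^2)\tag{S9}$$
for bounded constants $a_\pm$. Also $|r_{\pm1}-r_0|=k_0+\tilde O(1)$. The same $W_1$ appears for both signs in (S9), which is the key point.

*Step 2: the conditional density.* Given $\mathcal H$, the increments $s_{-1}-\underline s$, $s_0-s_{-1}$ and $s_1-s_0$ are independent. Each is the $k$th smallest of $r'+k$ standard exponential variables, for the appropriate $k$ and $r'$. Its density at $a$ is
$$\frac{(r'+1)\cdots(r'+k)}{(k-1)!}\,(1-e^{-a})^{k-1}e^{-(r'+1)a}.\tag{S10}$$
Put $p=t_{-1}+z$. We work on a region where $p=\tilde O(1)$ and $q_\pm=\tilde O(\epsilon^{1/2})$. Its complement is negligible under all the laws considered.

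For the first increment, $k$ and $r'$ are of order $n$. Stirling's formula and a Taylor expansion show that (S10) is a normal density times $1+\tilde O(\epsilon)$. Its mean is $\log(r/r_{-1})$ and its variance is $1/r_{-1}-1/r$. So $p$ has conditional density
$$\varphi(p-Z_1)\{1+\tilde O(\epsilon)\}.$$
Here $Z_1$ is the linear statistic approximating $-M(\underline s)$, with variance $v(\underline s)/\omega^2$. The function $\varphi$ is the centered normal density with variance $1-v(\underline s)/\omega^2$.

For the other two increments, $k$ is of order $\sqrt n$ and $a$ is of order $\epsilon$. Put $\bar r=r'+(k+1)/2$. We have
$$(1-e^{-a})^{k-1}=a^{k-1}e^{-(k-1)a/2+O(ka^2)},\qquad (r'+1)\cdots(r'+k)=\bar r^{\,k}e^{O(k^3/n^2)}.$$
So (S10) is a gamma density with shape $k$ and rate $\bar r$, times $1+\tilde O(\epsilon)$. Its mean is
$$k/\bar r=\log\{(r'+k)/r'\}\{1+O(1/n)\}=\epsilon\omega ze^{\nu_\pm}\{1+O(1/n)\}.$$

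The logarithm of a gamma variable with shape $k$ and mean $e^\nu$ has log density
$$k\{1+(q-\nu)-e^{q-\nu}\}+\tfrac12\log(k/2\pi)+O(1/k).$$
Let $\gamma$ be the density of $\log G_+$. For $k=k_0+\tilde O(1)$, $\nu=\tilde O(\epsilon)$ and $q=\tilde O(\epsilon^{1/2})$, this density therefore equals
$$\gamma(q)\{1+k_0q\nu+\tilde O(\epsilon)\}.\tag{S11}$$
Hence the conditional density of $(p,q_-,q_+)$ is
$$\varphi(p-Z_1)\,\gamma(q_-)\gamma(q_+)\{1+k_0(q_-\nu_-+q_+\nu_+)+\tilde O(\epsilon)\}.$$

*Step 3: averaging over $\mathcal H$.* Moving $Z_1$ by $\tilde O(\epsilon)$ multiplies $\varphi(p-Z_1)$ by $1+\tilde O(\epsilon)$. This has two consequences. First, we may delete $J$ patients from $Z_1$, so Lemma 2 removes the overshoots from (S9) when we take expectations. Second, we may replace $(Z_1,W_1)$ by its Gaussian coupling.

For the Gaussian pair, $E\varphi(p-Z_1)=\phi(p)$ and $E\{\varphi(p-Z_1)W_1\}=a_0p\,\phi(p)$. Here $\phi$ is the standard normal density and $a_0=\mathrm{Cov}(Z_1,W_1)$. Apart from negligible mass, the density of $(p,q_-,q_+)$ is therefore
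$$\phi(p)\gamma(q_-)\gamma(q_+)\Big\{1+k_0\epsilon\sum_\pm q_\pm(a_0p+a_\pm)+\tilde O(\epsilon)\Big\}.\tag{S12}$$

*Step 4: changes of variables.* For general $Q$, passing from the $x_j$ to the $t_j$ moves $p$ by $\tilde O(\epsilon)$. It moves $q_\pm$ by $\epsilon\mu(2p\pm z)+\tilde O(\epsilon^{3/2})$, and its Jacobian is $1+\tilde O(\epsilon)$. By (S11), the form (S12) is preserved, with different bounded constants.

Now $t_*=p+z(e^{q_-}+e^{q_+}-2)/2$. This change of variable has Jacobian 1, and
$$\phi(p)=\phi(t_*)\{1+zt_*(q_-+q_+)/2+\tilde O(\epsilon)\}.$$
Since $k_0\epsilon=z/\eta$, the density of $(t_*,q_-,q_+)$ again has the form (S12), with $a_0$ increased by $\eta/2$. Applying (S11) once more proves (a).

For (b), use $t_0=p+z(e^{q_-}-1)$ instead. The resulting density differs from that in (a) by a relative term $zt_0(q_--q_+)/2+\tilde O(\epsilon)$. Since $1+\rho=(e^{q_-}+e^{q_+})/2$ is symmetric in $q_-$ and $q_+$, we may symmetrize the density. This removes the extra term and replaces $a_\pm$ by their average $\bar a$. Then (S11) proves (b). ∎

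### S4.3 Proof

We use the models in $\mathcal U_\delta$ in which every $\kappa_g$ vanishes on $|s-\bar s|\le\delta$. They are indexed by $(\beta,u)$. The law of the standardized report $(t_{-1},t_0,t_1)$ of each group does not depend on $(\beta,u,b)$. Write $\sigma_g=e^{u_g}\sigma_g^0$, and let $w(u)$, $\Sigma(u)$ and $V(u)$ be the corresponding quantities from Section 2.1.

*Step 1: reduction to a posterior mean.* Give $\beta$ and $u$ independent priors with fixed densities. We choose these to have smooth square roots and compact supports inside the allowed ranges. Let $\hat\psi=\hat\psi_M$ in case (a) and $\hat\psi=\hat\psi_W$ in case (b). Put $F=\sqrt n(\hat\psi-\psi)=\tilde O(1)$, and let $\mathcal D$ denote the data available to the estimator.

Projecting $\tilde\psi$ onto $[\hat\psi-1/2,\hat\psi+1/2]$ does not increase its loss, and makes the cap inactive, outside a negligible event. Put $f=\sqrt n(\tilde\psi-\hat\psi)$, which is a function of $\mathcal D$. Up to a negligible error, the prior average of $n\{R(\tilde\psi)-R(\hat\psi)\}$ is then at least
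$$E\{(F+f)^2-F^2\}\ge-\|E(F\mid\mathcal D)\|_{L^2}^2 .$$
Since $nV$ is bounded below, it suffices to prove
$$\|E(F\mid\mathcal D)\|_{L^2}=\tilde O(\epsilon).\tag{S13}$$

*Step 2: replacing the experiment.* By Lemma 3, we may replace the standardized reports by the approximations in Lemma 4. The constants $a_\pm$ and $\bar a$ are known within this family of models. In case (a), the data are therefore equivalent to
$$m_g=\theta_g+e^{u_g}\sigma_g^0t_g,\qquad\hat u_g=u_g+\epsilon_ga_{0g}t_g+\zeta_g,\qquad G_{g+}/G_{g-},$$
where $\epsilon_g=n_g^{-1/2}$, $t_g$ is standard normal and $\zeta_g=\log\bar G_g$.

The ratio of two i.i.d. gamma variables is independent of their sum, so the ratios can be discarded. Case (b) gives the data $(m,\hat u)$ directly. In both cases $\log(\hat\sigma_g/\sigma_g^0)=\hat u_g+\tilde O(\epsilon)$. Therefore
$$F=w(\hat u)^\top\mathbf r+\tilde O(\epsilon),\qquad\mathbf r=\sqrt n\,(m-X\beta).$$

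*Step 3: removing the common factor.* Change variables to
$$u_g'=u_g+\epsilon_ga_{0g}t_g,\qquad t_g'=t_g\exp(-\epsilon_ga_{0g}t_g).$$
Then $e^{u_g'}t_g'=e^{u_g}t_g$ and $\hat u_g=u_g'+\zeta_g$.

On the region where all $|t_g|\le\log n$, this map is injective, moves points by $\tilde O(\epsilon)$, and has Jacobian $1+\tilde O(\epsilon)$. The square root of the density of $(u,t)$ is Lipschitz, and the relevant region has volume $\tilde O(1)$. Hence $(u',t')$ and $(u,t)$ are at Hellinger distance $\tilde O(\epsilon)$. By Lemma 3, we may assume that every $a_{0g}$ is zero.

Now $\hat u=u+\zeta$, and given $(u,\zeta,\beta)$ the vector $\mathbf r$ is $\mathrm{Normal}(0,n\Sigma(u))$. Since $\zeta=\tilde O(\epsilon^{1/2})$, a Taylor expansion gives
$$F=w(u)^\top\mathbf r+\sum_g\zeta_g\,\partial_gw(\hat u)^\top\mathbf r+\tilde O(\epsilon).\tag{S14}$$

*Step 4: the first term of (S14).* Condition on $(u,\zeta)$. The generalized least squares estimate of $\beta$ is $\beta+\epsilon\Xi$, where $\Xi$ is centered Gaussian with bounded covariance. The vector $\Xi$ is independent of $\beta$ and of the residuals, and $c^\top\Xi=w(u)^\top\mathbf r$. The data $m$ are determined by $\beta+\epsilon\Xi$ and the residuals.

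Translating the prior of $\beta$ by $x$ moves it by $O(\|x\|)$ in Hellinger distance. So $(\Xi,\beta+\epsilon\Xi)$ is within $O(\epsilon)$ of $(\Xi,\beta)$. Under the latter law, $c^\top\Xi$ has conditional mean zero. Lemma 3 shows that $E\{w(u)^\top\mathbf r\mid m,u,\zeta\}$ is $\tilde O(\epsilon)$ in $L^2$. The same then holds conditionally on $\mathcal D$.

*Step 5: the second term of (S14).* Differentiating $X^\top w(u)=c$ gives $X^\top\partial_gw=0$. Thus $\partial_gw(\hat u)^\top\mathbf r=\sqrt n\,\partial_gw(\hat u)^\top m$ is a function of the data, and it is $\tilde O(1)$. It remains to bound $E(\zeta_g\mid\mathcal D)$.

Given $\zeta$, the law of $(m,\hat u)$ differs from its law at $\zeta=0$ by a translation of the prior of $u$ and a rescaling of the normal errors. The Hellinger distance between these laws is $O(\|\zeta\|)$. Hence $(\zeta,\mathcal D)$ is within $\tilde O(\epsilon^{1/2})$ of a law under which $\zeta$ has the same marginal distribution and is independent of $\mathcal D$. Applying Lemma 3 to $\zeta_g/\epsilon^{1/2}$ gives
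$$\|E(\zeta_g\mid\mathcal D)\|_{L^2}\le|E\zeta_g|+\tilde O(\epsilon)=\tilde O(\epsilon),$$
because $E\zeta_g=O(1/K_g)$.

This proves (S13), and hence the inequalities in (a) and (b). The minimax statements follow because Proposition 2 holds uniformly on $\mathcal U_\delta$. ∎

## S5 Proof of Corollary 1

At the 95% level, $z^2/4=0.96036\ldots$. Since $0\le h_g\le1$,
$$4(1-h_g)-z^2\le4(1-h_g)(1-z^2/4),$$
which proves part 1.

In part 2, $h_g=1/N$. The quantity $4(1-1/N)-z^2$ is negative exactly when $N<4/(4-z^2)=25.2\ldots$. The sum $\sum_g\pi_g/K_g$ has exact order $n^{-1/2}$, so it dominates the remainders. The case $N\le25$ then follows from Proposition 2. For $N\ge26$, the leverages on $\mathcal U_\delta$ are $1/N+O(\delta)$. For small $\delta$, $\sqrt n\,\Delta_M$ is therefore bounded away from zero and positive on $\mathcal U_\delta$, and Proposition 3(a) applies.

In part 3, eliminating the baselines $\gamma_i$ leaves the within-study differences. For either group $g$ of study $i$, this gives $P_{gg}\le1/(\sigma_{i1}^2+\sigma_{i2}^2+\tau^2)$. Hence
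$$1-h_g\le\frac{4.9^2}{1+4.9^2}=0.96001\ldots<\frac{z^2}4 .$$
So $\sqrt n\,\Delta_M$ is negative and bounded away from zero, and Proposition 2 applies. ∎
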